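# The Optimal Path-Length Exponents of Online Aggregative Games With Time-Varying Coupled Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Regret bounds for online aggregative games with coupled constraints are usually stated in terms of the path length $V$ of the equilibrium sequence. This paper determines which powers of $V$ can be optimal. The games are strongly monotone, uniformly bounded and Lipschitz, and drawn from a known family. Players see their own functions after each round and may send messages of any size over uniformly connected time-varying digraphs. Given $V$ and a horizon $T$, they must keep all dynamic regrets and the long-term constraint violation small at every time up to $T$. With one coupled constraint there is a gap: the minimax rate is $\mathcal O(\sqrt{V\log T})$ if Blackwell's approachability condition holds, and of order $\min\{T,V\}$ otherwise. The same gap holds, without the logarithm, for any number of constraints that vary only in their right-hand sides. In both cases the optimal exponents, ignoring logarithms, form exactly the set $[0,1/2]\cup\{1\}$. With two time-varying constraints the gap closes. Every exponent in $(1/2,1]$ is optimal for an approachable family of three two-player games with affine constraints and a common Slater point.**

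## I. INTRODUCTION

In electricity markets and other shared-resource systems, each player's cost depends on an aggregate of all decisions, and the decisions must satisfy common constraints. When costs and constraints change and are disclosed only afterwards, the players face an online aggregative game (AG). Performance is measured by the dynamic regrets against the generalized Nash equilibria (GNEs) and by the long-term constraint violation.

Most guarantees for this problem involve the path length $V_T$ of the GNE sequence. Zuo and Deng [1] state the bound $\mathcal O(T^{1/2+a}\sqrt{V_T}+T^{1-a/2})$, $a\in(0,1/2)$, for time-varying constraints and time-varying unbalanced digraphs (see Remark 3 for a caveat). Lu, Li and Wang [2] state a bound of the same form for fixed constraints, and Meng et al. [3] state the regret bound $\mathcal O(T^{7/8}+T^{5/6}\sqrt{V_T})$ for time-varying ones. Du and Meng [4] treat static regret in stochastic AGs. Path-length bounds for tracking without coupled constraints appear in [5], [6]. These upper bounds do not identify the best dependence on $V_T$ for a given family of games. Nor do they show whether time-varying constraints change the answer.

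Controlling several regrets and constraints at once is an approachability problem in the sense of Blackwell [7]. This viewpoint was applied to long-term constraints in [8], and fast and slow rates in $T$ were studied in [9]. Optimistic methods [10] benefit when the whole loss function changes slowly. A small $V_T$ is a much weaker promise, because costs, constraints and multipliers can all change in every round while the equilibrium stays fixed.

This paper studies the minimax rate as a function of the path length. The games are strongly monotone, uniformly bounded and Lipschitz, and belong to a known family. Message size and computation are unrestricted. The contributions are as follows.

- We prove a gap theorem. With one coupled constraint, which may be nonlinear and time-varying, the rate is either of order $\min\{T,V\}$ or $\mathcal O(\sqrt{V\log T})$. With any number of constraints that vary only in their right-hand sides, the second alternative is $\mathcal O(\sqrt V)$.
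- We show that every exponent in $[0,1/2]$ occurs in both settings, by matching upper and lower bounds.
- We show that two time-varying affine constraints produce every exponent in $(1/2,1]$, even under Blackwell's condition. For exponents below one, this construction uses a cost whose gradient is not Lipschitz in the player's own decision, as [1] permits.

Section II formulates the problem. Section III presents the algorithm and the main results. Section IV discusses the electricity market of [1], and Section V concludes.

## II. PRELIMINARIES AND FORMULATION

### A. Preliminaries

*a) Notations:* $\|\cdot\|$ is the Euclidean norm. Vector inequalities and $[v]_+=\max(v,0)$ are componentwise. All distributions $\pi$ are finitely supported, and $E_\pi$ denotes expectation. The letters $c,C$ denote positive constants that may change from line to line. These constants, and those hidden in $\mathcal O$ and $\asymp$, may depend on the family of games and on the connectivity constant $B$ below, but never on $T$ or $V$.

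*b) Minimax Principle:* We use the following standard fact.

*Lemma 1:* Let $\{h_\theta\}$ be continuous convex functions on a nonempty compact convex set $\Omega$. Suppose that every distribution $\pi$ admits $x\in\Omega$ with $E_\pi h_\theta(x)\le0$. Then some $x\in\Omega$ satisfies $h_\theta(x)\le0$ for all $\theta$.

*Proof:* For finitely many functions this is the minimax theorem [11]. The general case follows from the finite intersection property. ∎

### B. Problem Formulation

There are $N\ge2$ players with decision sets $\Omega_i\subset\mathbb R^n$, and $\Omega=\Omega_1\times\dots\times\Omega_N$. In a game $\theta$, player $i$ faces

$$\min_{x^i\in\Omega_i}\ f^i_\theta(x)=J^i_\theta(x^i,\sigma(x))\quad\text{s.t.}\quad g_\theta(x)=\sum_{j=1}^Ng^j_\theta(x^j)\le0_m,\tag{1}$$

where $\sigma(x)=\frac1N\sum_j\psi_j(x^j)$. The games $\theta_1,\theta_2,\dots$ belong to a family $\mathcal F$.

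*Assumption 1:* Each $\Omega_i$ is nonempty, compact and convex, and $\Omega$ has diameter at most $r>0$.

*Assumption 2:* There are $\mu,L,M>0$ such that the following hold on $\Omega$ for every $\theta\in\mathcal F$.

(i) The pseudo-gradient $F_\theta=(\nabla_{x^i}f^i_\theta)_{i=1}^N$ is continuous and $\mu$-strongly monotone, and $f_\theta^i$ is $L$-Lipschitz in $x^i$.

(ii) The components of $g_\theta$ are convex, $L$-Lipschitz and bounded in absolute value by $M$, and the feasible set is nonempty. We take $M\ge Lr$.

*Assumption 3:* The union of any $B$ consecutive communication digraphs $\mathcal G_t$ is strongly connected.

By (i), $f^i_\theta$ is $\mu$-strongly convex in $x^i$. As in [2], [3], the benchmark is the variational GNE $x^*_\theta$. This is the unique feasible point such that $\langle F_\theta(x_\theta^*),x-x_\theta^*\rangle\ge0$ for all feasible $x$ [12, Theorem 2.3.3]. Write $x_t^*=x^*_{\theta_t}$ and $V_\tau=\sum_{t<\tau}\|x^*_{t+1}-x^*_t\|$. The performance measures of [1] are

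$$Reg_i(\tau)=\sum_{t=1}^\tau\big(f^i_{\theta_t}(x^i_t,x_t^{-i*})-f^i_{\theta_t}(x_t^*)\big),\qquad Rg(\tau)=\Big\|\Big[\sum_{t=1}^\tau g_{\theta_t}(x_t)\Big]_+\Big\|.\tag{2}$$

In round $t$, player $i$ chooses $x^i_t\in\Omega_i$, receives $J^i_{\theta_t}$ and $g^i_{\theta_t}$, and sends arbitrary messages along $\mathcal G_t$. The players know their labels, $\mathcal F$, $N$, $B$, and two numbers $T\ge2$ and $V\ge1$.

Call a sequence $\theta_1,\dots,\theta_\tau\in\mathcal F$ *admissible* if $\tau\le T$ and $V_\tau\le V$. The minimax rate is

$$\mathcal M(T,V)=\inf\ \sup\ \max\{Reg_1(\tau),\dots,Reg_N(\tau),Rg(\tau)\}.\tag{3}$$

The infimum is over deterministic distributed algorithms. The supremum is over admissible sequences and over graphs satisfying Assumption 3. In particular, the actual running time $\tau$ is unknown to the players.

*Definition 1:* The *path-length exponent* of $\mathcal F$ is the infimum of all $\beta\ge0$ such that $\mathcal M(T,V)=\mathcal O(V^\beta\log T)$.

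Put $K=N+m$ and define $\ell(x,\theta)\in[-M,M]^K$ by

$$\ell_i(x,\theta)=f^i_\theta(x^i,x_\theta^{-i*})-f^i_\theta(x^*_\theta)\quad(i\le N),\qquad\ell_{N+j}(x,\theta)=[g_\theta(x)]_j\quad(j\le m).\tag{4}$$

Each $\ell_k$ is convex and $L$-Lipschitz in $x$, and $\ell(x^*_\theta,\theta)\le0$. Let $U_\tau=\sum_{t\le\tau}\ell(x_t,\theta_t)$.

*Definition 2:* The family $\mathcal F$ is *approachable* if every distribution $\pi$ on $\mathcal F$ admits $z\in\Omega$ with $E_\pi\ell(z,\theta)\le0$. It is of *load type* if $g_\theta(x)=g(x)-b_\theta$ for one function $g$ and vectors $b_\theta$.

The first property is Blackwell's condition [7] for the nonpositive orthant. The second places no restriction on the costs.

## III. MAIN RESULTS

### A. Distributed Online Algorithm Design

A *centralized* algorithm chooses $x_t$ as a function of $\theta_1,\dots,\theta_{t-1}$. Let $\mathcal M^c(T,V)$ be the minimax value of $\max_k[U_{\tau,k}]_+$ over such algorithms and admissible sequences. The next lemma uses the interleaving technique of [13].

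*Lemma 2:* Under Assumptions 1–3, $\mathcal M^c\le\mathcal M\le\sqrt m\,D\,\mathcal M^c$, where $D=(N-1)B$.

*Proof:* For any fixed graph sequence, a centralized algorithm can simulate a distributed one. This gives the first inequality.

For the second, let the players forward all data that they have received. Until a datum has reached everyone, it reaches a new player in every window of $B$ rounds. Hence all players know $\theta_t$ before round $t+D$. Each player runs the same $D$ copies of a centralized algorithm, one for each residue of $t$ modulo $D$, and plays its own component. By the triangle inequality, each copy sees an admissible sequence. Summing over the copies and using $Rg\le\sqrt m\max_k[U_{\tau,k}]_+$ proves the claim. ∎

It therefore suffices to study centralized algorithms. Throughout, $x_0^*$ is the equilibrium of an arbitrary game in $\mathcal F$, and $d_t=\|x_t^*-x_{t-1}^*\|$. On admissible sequences, $\sum_td_t\le V+r$.

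**Algorithm 1** Barrier Approachability With a Pull Toward the Last Equilibrium

**Initialization:** $U_0=0$, $\alpha\in(0,1/2]$, $\eta>0$.

**for** $t=1,\dots,T$ **do**

1. Find the unique $R_t>\max_kU_{t-1,k}$ for which the weights $w_{t,k}=1/\big(\eta(R_t-U_{t-1,k})\big)$ sum to one.
2. Choose $z_t\in\Omega$ with $\langle w_t,\ell(z_t,\theta)\rangle\le0$ for all $\theta\in\mathcal F$.
3. Play $x_t=(1-\alpha)z_t+\alpha x^*_{t-1}$.

**end for**

For an approachable family, Step 2 is possible by Lemma 1. Steps 1 and 2 follow the reduction from approachability to regret minimization in [14]. Logarithmic barriers were used for path-length bounds in bandit problems in [15], and were combined there with a bias toward the most recent action in [16].

### B. Performance Analysis

The first lemma shows that the pull in Step 3 pays for the squares of the regrets.

*Lemma 3:* Suppose Assumptions 1 and 2 hold. Let $z,\hat x\in\Omega$, $\alpha\in(0,1/2]$, $x=(1-\alpha)z+\alpha\hat x$ and $d=\|x^*_\theta-\hat x\|$. With $c_0=\mu/(8L^2)$ and $C_0=L+\mu r/4$,

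$$\ell_i(x,\theta)+c_0\alpha\,\ell_i(x,\theta)^2\le(1-\alpha)\ell_i(z,\theta)+C_0\alpha d\qquad(i\le N),\tag{5}$$

$$\ell_k(x,\theta)\le(1-\alpha)\ell_k(z,\theta)+\alpha\ell_k(x^*_\theta,\theta)+L\alpha d\qquad(k>N).\tag{6}$$

*Proof:* The point $x$ is at distance $\alpha d$ from $(1-\alpha)z+\alpha x^*_\theta$. Convexity and Lipschitz continuity give (6). For $i\le N$, put $a=\|z^i-x^{i*}_\theta\|$. Strong convexity and $\ell_i(x^*_\theta,\theta)=0$ give

$$\ell_i(x,\theta)\le(1-\alpha)\ell_i(z,\theta)-\mu\alpha a^2/4+L\alpha d.$$

Moreover, $\ell_i(x,\theta)^2\le L^2(a+d)^2\le2L^2(a^2+rd)$. Adding $c_0\alpha$ times this inequality yields (5). ∎

The second lemma reduces upper bounds to a one-round inequality. It is an exponential-potential argument of the kind found in [17].

*Lemma 4:* Suppose Assumptions 1 and 2 hold, and let $\eta,\kappa>0$ satisfy $\eta M\le1$ and $4\eta\kappa r\le1$. Suppose that for every distribution $\pi$ on $\mathcal F$, and every equilibrium $\hat x$ of a game in $\mathcal F$, some $x\in\Omega$ satisfies

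$$E_\pi\big[\ell_k(x,\theta)+\eta\,\ell_k(x,\theta)^2\big]\le\kappa\,E_\pi\|x^*_\theta-\hat x\|\qquad\text{for all }k.\tag{7}$$

Then $\mathcal M^c(T,V)\le2\eta^{-1}\log K+2\kappa(V+r)$.

*Proof:* See Appendix A. ∎

*Theorem 1:* Suppose Assumptions 1–3 hold.

(i) Always $\mathcal M(T,V)=\mathcal O(\min\{T,V\})$. If $\mathcal F$ is not approachable, then $\mathcal M(T,V)\asymp\min\{T,V\}$.

(ii) If $\mathcal F$ is approachable and $m=1$, then $\mathcal M(T,V)=\mathcal O(\sqrt{V\log T})$.

(iii) If $\mathcal F$ is approachable and of load type, then $\mathcal M(T,V)=\mathcal O(\sqrt V)$.

*Proof:* By Lemma 2, it suffices to bound $\mathcal M^c$.

(i) Playing $x_t=x^*_{t-1}$ gives $\ell_k(x_t,\theta_t)\le Ld_t$, and hence $U_{\tau,k}\le L\min\{rT,V+r\}$.

If $\mathcal F$ is not approachable, compactness gives $\pi$ and $c>0$ with $\max_kE_\pi\ell_k(x,\theta)\ge c$ for all $x\in\Omega$. Draw $\tau=\min\{T,\lceil V/r\rceil\}$ games independently from $\pi$. Every outcome is admissible. Since $\theta_t$ is independent of $x_t$, Jensen's inequality gives $EU_\tau\ge\tau E_\pi\ell(\bar x,\theta)$, where $\bar x=\tau^{-1}\sum_tEx_t$. Thus $U_{\tau,k}\ge c\tau$ for some $k$ and some outcome.

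(ii) If $V\le4\log T$, the claim follows from (i). Otherwise run Algorithm 1 with

$$\alpha=\sqrt{(\log T)/V},\qquad\eta=\alpha\min\{c_0/6,\ 1/(2M)\}.$$

Then $\eta M\le1/4$. Define

$$\Psi(U)=\min_{R>\max_kU_k}\Big\{R-\frac1\eta\sum_k\log\big(\eta(R-U_k)\big)\Big\}.$$

At $U=U_{t-1}$ the minimizer is $R_t$. Fix $t$ and abbreviate $w=w_t$, $\ell=\ell(x_t,\theta_t)$, $\phi=\langle w,\ell\rangle$ and $S=\sum_{i\le N}w_i\ell_i^2$. Use $R_t$ as a trial value in $\Psi(U_t)$. Since $-\log(1-a)\le a+a^2$ for $|a|\le1/2$,

$$\Psi(U_t)-\Psi(U_{t-1})\le-\frac1\eta\sum_k\log(1-\eta w_k\ell_k)\le\phi+\eta\sum_kw_k^2\ell_k^2.\tag{8}$$

Weighting (5) and (6) by $w$ and using Step 2 gives

$$\phi+c_0\alpha S\le C_0\alpha d_t.\tag{9}$$

In particular, $\phi^2\le M|\phi|\le M(2C_0\alpha d_t-\phi)$.

Because there is only one constraint, its weighted value is determined by $\phi$ and the regrets: $w_K\ell_K=\phi-\sum_{i\le N}w_i\ell_i$. The Cauchy–Schwarz inequality then gives

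$$\sum_kw_k^2\ell_k^2\le3S+2\phi^2.\tag{10}$$

Combining (8)–(10) with $\eta M\le1/4$ and $3\eta\le c_0\alpha/2$,

$$\Psi(U_t)-\Psi(U_{t-1})\le(1-2\eta M)\phi+3\eta S+4\eta MC_0\alpha d_t\le2C_0\alpha d_t.$$

Also $\Psi(0)\le K/\eta$. At the minimizer $R$ for $U_\tau$, the largest weight is at least $1/K$, so $R\le\max_kU_{\tau,k}+K/\eta$. Hence $\eta(R-U_{\tau,k})\le K+2\eta M\tau\le K+T$ for every $k$. It follows that

$$\max_kU_{\tau,k}\le R\le\frac K\eta\big(1+\log(K+T)\big)+2C_0\alpha(V+r)=\mathcal O(\sqrt{V\log T}).$$

(iii) Take $\alpha=c/\sqrt V$, $\eta=\alpha\min\{c_0,1/(2M)\}$ and $\kappa=2C_0\alpha$. Choose $c\le1/2$ small enough that $4\eta\kappa r\le1$. Given $\pi$ and $\hat x$, take $z$ from Definition 2 and put $x=(1-\alpha)z+\alpha\hat x$. For $k\le N$, averaging (5) gives (7).

For $k>N$, write

$$\bar\ell=E_\pi\ell_k(x,\theta),\qquad\bar d=E_\pi\|x^*_\theta-\hat x\|,\qquad\zeta=-E_\pi\ell_k(x^*_\theta,\theta)\ge0.$$

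By (6), $\bar\ell\le\alpha(L\bar d-\zeta)$, and therefore $\bar\ell^2\le M(2\alpha L\bar d-\bar\ell)$. For a family of load type, the variance of $\ell_k(x,\theta)$ does not depend on $x$. It is thus at most $E_\pi\ell_k(\hat x,\theta)^2\le M(\zeta+L\bar d)$. Since $\eta M\le\alpha/2\le1/4$,

$$E_\pi[\ell_k+\eta\ell_k^2]\le(1-\eta M)\alpha(L\bar d-\zeta)+\eta M\zeta+2\eta ML\bar d\le2\alpha L\bar d.$$

So (7) holds, and Lemma 4 gives the claim. ∎

*Remark 1:* Since $V_T\le rT$, the bounds in (ii) and (iii) are sublinear in $T$ for every sequence from the family. The proof uses neither Slater's condition nor a bound on the multipliers.

### C. Families With Prescribed Rates

We say that a family *has rate $V^\beta$* if

- $\mathcal M(T,V)\le CV^\beta$ for all $T$ and $V$, and
- $\mathcal M(T,V)\ge cV^\beta$ for all sufficiently large $V$ and all $T\ge V^2$.

Taking $T=\lceil V^2\rceil$ shows that such a family has path-length exponent $\beta$.

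The families in the next two theorems satisfy Assumptions 1 and 2. Their constraints are affine, and one point of $\Omega$ is strictly feasible for all their games.

*Theorem 2:* Under Assumption 3, for every $\beta\in(0,1/2]$ there is a two-player family of load type, with $m=1$, that has rate $V^\beta$.

*Proof:* See Appendix B. ∎

*Theorem 3:* Under Assumption 3, for every $\beta\in(1/2,1]$ there is an approachable family of three two-player games, with $m=2$ and decisions of dimension at most two, that has rate $V^\beta$. For $\beta=1$ the costs are quadratic. For $\beta<1$ they are continuously differentiable, and one player's gradient is Hölder continuous but not Lipschitz.

*Proof:* See Appendix C. ∎

*Remark 2:* The lower bounds hold for centralized algorithms, and hence for every graph sequence. They also hold in expectation for randomized algorithms. Indeed, by convexity, a centralized algorithm that plays the expected decisions does at least as well on each fixed sequence of games.

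*Corollary 1:* Fix $N\ge2$, $n\ge2$ and $m\ge1$. Under Assumptions 1–3, the set of path-length exponents is exactly as follows.

| Families | $m=1$ | $m\ge2$ |
|---|---|---|
| Of load type | $[0,1/2]\cup\{1\}$ | $[0,1/2]\cup\{1\}$ |
| Arbitrary | $[0,1/2]\cup\{1\}$ | $[0,1]$ |

*Proof:* Theorem 1 excludes all other values. Theorems 2 and 3 supply the listed exponents in $(0,1)$. Section IV supplies $0$ and $1$ with families of load type and $m=1$. To reach the given $N$, $n$ and $m$, add players with decision set $\{0\}$, coordinates fixed at zero, and constraints identically equal to $-1$. ∎

## IV. ELECTRICITY MARKET EXAMPLES

The market in [1] has interval decision sets and the form

$$f^i(x)=c_i(x^i)+x^i\sigma(x),\qquad\sigma(x)=\frac1N\sum_jx^j,\qquad\sum_jx^j\ge b.$$

Here $b$ is the load, and the smooth convex function $c_i$ includes the price intercept. This market exhibits both extreme exponents.

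*Fixed costs and varying loads give exponent $0$.* Let $b$ range over a bounded set of feasible loads, and let $\lambda_t$ be the equilibrium multiplier in round $t$. The optimality conditions say that $x_t^{i*}$ minimizes $c_i(x)+x^2/(2N)-p_tx$ over $\Omega_i$, where $p_t=\lambda_t-\sigma(x_t^*)$. All equilibrium outputs are therefore nondecreasing functions of the same number $p_t$.

Play $x_t=x^*_{t-1}$, and suppose for a moment that $x_1=x^*_\tau$. The decisions are then a cyclic shift of the equilibria, so the violation is zero and the terms of $Reg_i$ involving only player $i$ cancel. What remains is $\frac1N\sum_t(x^i_t-x_t^{i*})\sum_{j\ne i}x_t^{j*}$, which is nonpositive by the rearrangement inequality. Changing $x_1$ costs at most $2M$. Hence $\mathcal M^c\le2M$.

*Varying costs can give exponent $1$.* Take $\Omega_i=[0,1]$ and $b=0$, and let $c_1(x)$ be either $3x$ or $-3x$. In both games $\ell_1\ge0$. Equality requires $x^1=0$ in the first game and $x^1=1$ in the second. The family is not approachable, so Theorem 1(i) applies.

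*Remark 3:* The violation bound stated in [1] needs an additional hypothesis, and none of our results relies on it. Take the static market with $N=2$, $\Omega_i=[0,1]$, $c_i(x)=2x$ and $g^i(x)=\frac12-x$. Run the algorithm of [1] from $x_0=0$, with all mixing weights $1/2$ and the Euclidean mirror map.

While $x_t=0$, its dual variables obey $u_{t+1}=(1-\gamma_t^2)u_t+\gamma_t/2$. Since the stepsizes $\gamma_t$ are nonincreasing, induction gives $\gamma_tu_t\le1/2$. The primal gradient $2-\gamma_tu_t$ is then positive, so $x_{t+1}=0$. Thus $Rg(T)=T$ although $V_T=0$. The difficulty is in [1, Eq. (20)], where the equilibrium multiplier is written as $\gamma_tu_t^*$ with $u_t^*$ bounded.

## V. CONCLUSIONS

We have determined all path-length exponents of known, uniformly bounded and Lipschitz families of strongly monotone online AGs, with revealed functions and unrestricted messages. No exponent lies strictly between $1/2$ and $1$ when there is one constraint, or when the constraints vary only in their right-hand sides. With two time-varying constraints, every such exponent occurs.

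We have not determined whether the logarithm in Theorem 1(ii) is necessary, or whether exponents in $(1/2,1)$ occur with Lipschitz gradients. Attaining the upper bounds with gradient feedback and short push-sum messages is also left open.

## APPENDIX

### A. Proof of Lemma 4

Let $d=\|x^*_\theta-\hat x\|$ and $a_k(x,\theta)=\frac\eta2(\ell_k(x,\theta)-2\kappa d)$. Then $a_k\le1$, and

$$e^{a_k}-1\le a_k+a_k^2\le\frac\eta2\big(\ell_k+\eta\ell_k^2-2\kappa d+4\eta\kappa^2d^2\big)\le\frac\eta2\big(\ell_k+\eta\ell_k^2-\kappa d\big).$$

In round $t$, set $\hat x=x_{t-1}^*$ and $W_{t-1,k}=\exp\big(\frac\eta2U_{t-1,k}-\eta\kappa\sum_{s<t}d_s\big)$. The functions

$$h_\theta(x)=\sum_kW_{t-1,k}\big(e^{a_k(x,\theta)}-1\big)$$

are continuous and convex. By (7), they satisfy the hypothesis of Lemma 1. Choose $x_t$ with $h_\theta(x_t)\le0$ for all $\theta$. Then $\sum_kW_{t,k}\le\sum_kW_{t-1,k}\le K$. Taking logarithms proves the lemma. ∎

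### B. Proof of Theorem 2

*The family.* For $\beta<1/2$, define $p>2$ by $1/(p-2)=1/\beta-2$ and put $\varepsilon=1/(8p^2)$. For $\beta=1/2$, put $\varepsilon=0$ and $p=3$. Let $\Omega_1=\Omega_2=[0,1]$. The games are indexed by $s\in[0,1/2]$:

$$f^i(x)=\tfrac12(x^i)^2-\tfrac12x^1x^2-\varepsilon|x^1-x^2|^p,\qquad g_s(x)=s-\tfrac12(x^1+x^2).$$

They are aggregative, because the opponent's decision equals $2\sigma(x)-x^i$ for $\sigma(x)=(x^1+x^2)/2$. The point $(1,1)$ is strictly feasible.

The Jacobian of $F$ is symmetric, with eigenvalues at least $\frac12-2\varepsilon p(p-1)\ge\frac14$. Since $F(s,s)=(s/2,s/2)$, the equilibrium is $(s,s)$. Thus

$$\ell_i(x,s)=\tfrac12x^i(x^i-s)-\varepsilon|x^i-s|^p\qquad(i=1,2).$$

*Upper bound.* Let $\pi$ have mean $\bar s$ and variance $\nu$. For $\eta\le1$, put $x^1=x^2=\bar s+2\eta\nu\in[0,1]$. Then $E_\pi\ell_3=-2\eta\nu$ and $E_\pi\ell_3^2\le2\nu$, so (7) holds for $k=3$.

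For $i=1,2$, the expected regret at $x^i=\bar s$ is $-\varepsilon E_\pi|s-\bar s|^p$. By Lipschitz continuity,

$$E_\pi[\ell_i+\eta\ell_i^2]\le E_\pi\big[C\eta|s-\bar s|^2-\varepsilon|s-\bar s|^p\big]\le C\eta^{1/\beta-1}E_\pi|s-\bar s|.$$

For $\beta<1/2$, the last step holds because the bracket is positive only when $|s-\bar s|\le(C\eta/\varepsilon)^{1/(p-2)}$. For $\beta=1/2$, it follows from $|s-\bar s|\le1$.

Finally, $E_\pi|s-\bar s|\le2E_\pi|s-\hat x^1|$. Lemma 4 therefore applies with $\eta=cV^{-\beta}$, for small $c$, and $\kappa=C\eta^{1/\beta-1}$. It gives $\mathcal M^c=\mathcal O(V^\beta)$.

*Lower bound.* Put $R=1+\mathcal M^c(T,V)$. Fix a centralized algorithm that keeps every $U_{\tau,k}\le R$ on admissible sequences. The algorithm is deterministic, so we may construct a sequence by choosing $\theta_t$ after computing $x_t$. We construct one with the following property:

(P) If the first $\tau$ games form an admissible sequence, then $\tau+1\le CR^{2/\beta}$ and $V_{\tau+1}\le CR^{1/\beta}$.

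If both $CR^{2/\beta}\le T$ and $CR^{1/\beta}\le V$ held, induction would make every prefix admissible, which is impossible. So (P) implies $R\ge c\min\{V,\sqrt T\}^\beta$, which gives the required lower bound.

Before a given round, write

$$Q=U_3,\qquad y=\frac14+\frac Q{128R},\qquad\Phi=\frac{U_1+U_2}2+\frac Q8+\frac{Q^2}{512R}.$$

Let $h=cR^{2-1/\beta}$, with $c$ small enough that $h\le1/8$ and $\varepsilon h^{p-2}\le1/(1024R)$. We maintain $|Q|\le16R$ and $0\le\Phi\le2R$. Then both $y-h$ and $y+h$ lie in $[0,1/2]$. Choose as $s$ the one that gives the larger increment $\Delta\Phi$.

Put $a=y-\sigma(x)$ and $e=s-\sigma(x)=a\pm h$. By convexity of the regrets,

$$\Delta\Phi\ge\tfrac12ae-\varepsilon|e|^p+\frac{e^2}{512R}.$$

The average of the first two terms over the two signs is $\frac12a^2-\frac\varepsilon2(|a+h|^p+|a-h|^p)$. This is even and convex in $a$ on the relevant range $|a|+h\le1$, so it is at least $-\varepsilon h^p$. Hence

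$$\Delta\Phi\ge\frac{a^2+h^2}{1024R}.\tag{11}$$

After the round, $\Phi\ge0$ and $Q\ge-17R$. Suppose the prefix is still admissible, so that all $U_k\le R$. If $Q<0$, then $0\le\Phi\le R-|Q|/16$. If $Q\ge0$, then $Q\le R$ and $\Phi\le2R$. In both cases the invariants persist.

Summing (11) gives $\sum_{t\le\tau}(a_t^2+h^2)\le2048R^2$. Also

$$|s_{t+1}-s_t|\le|a_t|+3h\le4(a_t^2+h^2)/h.$$

Therefore $\tau+1\le CR^2/h^2$ and $V_{\tau+1}\le CR^2/h$, which imply (P). ∎

### C. Proof of Theorem 3

*The family.* Player 1 chooses $v\in[-1,1]$ and player 2 chooses $y\in[-1,1]^2$. Let $\varepsilon=1/256$. Set $(p,\lambda)=(2-\beta,1)$ if $\beta<1$, and $(p,\lambda)=(2,11/10)$ if $\beta=1$.

| Game | $f^1$ | $f^2$ | $g$ |
|---|---|---|---|
| 1 | $\varepsilon\lvert v\rvert^p-\lambda v$ | $\frac1{16}\lVert y\rVert^2-\lambda y_1$ | $(v+y_1,\ v-y_2)$ |
| 2 | $\varepsilon\lvert v\rvert^p-\lambda v$ | $\frac1{16}\lVert y\rVert^2-\lambda y_2$ | $(v-y_1,\ v+y_2)$ |
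| 3 | $\varepsilon v(v+1)-2v$ | $\frac1{16}\lVert y\rVert^2+8(y_1+y_2)$ | $(v+2-4y_1-4y_2)(1,1)$ |

Each cost is strongly convex on its domain and does not depend on the opponent, so the games are strongly monotone AGs. The point $(v,y_1,y_2)=(-1,\frac14,\frac14)$ is strictly feasible in all three.

Games 1 and 2 have equilibrium $0$, with multipliers $(\lambda,0)$ and $(0,\lambda)$. Game 3 has equilibrium $x^\circ=(-1,\frac18,\frac18)$, with multiplier $(2+\varepsilon,0)$. All constraints are active at these points, so

$$|\ell_k(x,\theta)|\le L\|x-x_\theta^*\|\qquad\text{for all }k.\tag{12}$$

The idea is that player 2 can protect player 1 against game 3 by raising $y_1+y_2$. Switches between games 1 and 2 then make the difference of the two constraints fluctuate, and these switches add nothing to the path length.

*Step 1: Approachability with a margin.* Let $\pi=(\pi_1,\pi_2,\delta)$. By symmetry, assume $\pi_1\ge\pi_2$. Put

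$$q=1-\delta,\qquad e=\pi_1-\pi_2\in[0,q],\qquad s=\delta q\le\tfrac14,\qquad b=\tfrac14q(1-e).$$

Define $z=(v,y_1,y_2)\in\Omega$ by

$$v=-\delta-\frac s4,\qquad y_1=\frac\delta8-s,\qquad y_2=\frac\delta8+s+b.$$

We claim that

$$E_\pi\ell_k(z,\theta)\le-s/20\qquad\text{for all }k.\tag{13}$$

For the constraints, $\delta(2-4y_1-4y_2)=\delta+es$. Hence

$$E_\pi\ell_3=v+ey_1+\delta+es=-\frac s4+\frac{e\delta}8\le-\frac s8,\qquad E_\pi\ell_4=v-ey_2+\delta+es\le-\frac s4.$$

For player 1, we have $v\in[-1,0]$ and $|v|^p\le|v|\le5\delta/4$. Hence

$$E_\pi\ell_1=q(\varepsilon|v|^p-\lambda v)+\delta(\varepsilon v-2)(v+1)\le-\frac s2+\frac54(\varepsilon+\lambda-1)s\le-\frac s4.$$

For player 2,

$$E_\pi\ell_2=\frac1{16}\Big(\|y\|^2-\frac\delta{32}\Big)+\lambda\Big(-\frac s8+es-\pi_2b\Big)-2es.$$

Since $1-e=\delta+2\pi_2$, we have $b\le s/4+\pi_2/2$ as well as $b\le q/4$. Therefore

$$\|y\|^2-\frac\delta{32}\le\frac{\delta b}4+2s^2+2sb+b^2\le\frac{9s}8+\frac{\pi_2b}2.$$

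As $1\le\lambda\le2$, this gives $E_\pi\ell_2\le-7s/128$. Thus (13) holds, and the family is approachable.

*Step 2: Upper bound.* For $\beta=1$, use Theorem 1(i). For $\beta<1$, we verify (7) with $\eta=cV^{-\beta}$ and $\kappa=CV^{\beta-1}$, where $c$ is small. Put $\delta_0=160^{-1/(p-1)}$.

Suppose $\delta\ge\delta_0$, and take $x=z$. Since $\|z-x^\circ\|\le Cq$, (12) gives $E_\pi\ell_k^2\le Cq\le Cs/\delta_0$. By (13), the left side of (7) is nonpositive when $c$ is small.

Suppose $\delta<\delta_0$. Then $q\ge1/2$, and $E_\pi\|x_\theta^*-\hat x\|\ge\delta$ for both possible values of $\hat x$. At the point $z'=(-2\delta,0,0)$,

$$E_\pi\ell_3=E_\pi\ell_4=0,\qquad E_\pi\ell_2\le0,\qquad E_\pi\ell_1\le\varepsilon(2\delta)^p+2\delta^2\le3\delta^p.$$

For $x=(1-\rho)z'+\rho z$ with $\rho\in[0,1]$, convexity, (12) and (13) give

$$E_\pi[\ell_k+\eta\ell_k^2]\le3\delta^p-\frac{\rho\delta}{40}+C_1\eta(\delta+\rho^2),\tag{14}$$

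where $C_1$ depends only on the family. There are two subcases.

- If $\delta\le1/V$, take $\rho=0$. Then $3\delta^p\le3V^{\beta-1}\delta$.
- If $\delta>1/V$, take $\rho=160\delta^{p-1}\le1$. The first two terms of (14) sum to $-\delta^p$. Moreover $\eta\le c\delta^\beta$ and $\beta+2p-2=p$, so $C_1\eta\rho^2\le\delta^p$ for small $c$.

In both subcases $C_1\eta\delta\le C_1V^{\beta-1}\delta$, because $\beta>1/2$. So (7) holds, and Lemma 4 gives $\mathcal M^c=\mathcal O(V^\beta)$.

*Step 3: Lower bound.* Fix $R$ and an algorithm as in Appendix B. It suffices to establish (P). For a parameter $\chi\in(0,1]$ chosen below, define

$$P=\frac{U_3+U_4}2,\qquad Q=\frac{U_3-U_4}2,\qquad\Phi=U_1+(1+\chi)P+\frac{Q^2}{16R}.$$

Given the algorithm's decision $(v,y)$, put $\omega=y_1+y_2$.

If $\max\{|v|,|\omega|\}\le\chi/10$, choose game 3. Then $Q$ is unchanged, and

$$\Delta\Phi=2\chi+\big(\varepsilon(v+1)-1+\chi\big)v-4(1+\chi)\omega\ge2\chi-|v|-8|\omega|\ge\chi.\tag{15}$$

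Otherwise choose game 1 or game 2. With $\xi=1$ for the first and $\xi=-1$ for the second,

$$\Delta\Phi=\varepsilon|v|^p+(1+\chi-\lambda)v+\frac{\omega^2}{64R}+\xi\Big[\frac{(1+\chi)(y_1-y_2)}2+\frac{Q\omega}{16R}\Big].$$

Choose $\xi$ so that the last term is nonnegative. Since $|v|^p\ge v^2$, $R\ge1$ and $\max\{|v|,|\omega|\}>\chi/10$,

$$\Delta\Phi\ge\frac{\chi^2}{51200R}+\Big[\frac\varepsilon2|v|^p+(1+\chi-\lambda)v\Big].\tag{16}$$

For $\beta=1$, take $\chi=1/10$, which makes the bracket in (16) nonnegative. For $\beta<1$, the bracket is negative only if $|v|\le(2\chi/\varepsilon)^{1/(p-1)}$. It is therefore at least

$$-C\chi^{p/(p-1)}=-C\chi^2\chi^{\beta/(1-\beta)}.$$

In this case take $\chi=cR^{1-1/\beta}$ with $c$ small. With either choice, every round satisfies

$$\Delta\Phi\ge\frac{\chi^2}{102400R}.\tag{17}$$

We next show by induction that $|Q|\le6R$ and $\Phi\le3R$ on admissible prefixes. One round changes $Q$ by at most $1$, so $|Q|\le7R$ after it. Admissibility gives $U_1\le R$ and $P+|Q|\le R$. Hence

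$$0\le\Phi\le R+(1+\chi)(R-|Q|)+\frac{|Q|}2\le3R-\frac{|Q|}2,$$

which restores both bounds.

By (15), an admissible prefix contains game 3 at most $3R/\chi$ times. By (17), its length is at most $C(R/\chi)^2$. The equilibrium moves only when game 3 is entered or left, so $V_{\tau+1}\le2r(3R/\chi+1)$. Since $R/\chi\asymp R^{1/\beta}$, property (P) follows. ∎

## References

[1] X. Zuo and Z. Deng, "Distributed online learning algorithms for aggregative games over time-varying unbalanced digraphs," in *62nd IEEE Conference on Decision and Control*, 2023.

[2] K. Lu, G. Li, and L. Wang, "Online distributed algorithms for seeking generalized Nash equilibria in dynamic environments," *IEEE Transactions on Automatic Control*, vol. 66, no. 5, pp. 2289–2296, 2021.

[3] M. Meng, X. Li, Y. Hong, J. Chen, and L. Wang, "Decentralized online learning for noncooperative games in dynamic environments," arXiv:2105.06200, 2021.

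[4] K. Du and M. Meng, "Distributed generalized Nash equilibria learning for online stochastic aggregative games," arXiv:2501.06023, 2025.

[5] B. Duvocelle, P. Mertikopoulos, M. Staudigl, and D. Vermeulen, "Multiagent online learning in time-varying games," *Mathematics of Operations Research*, vol. 48, no. 2, 2023.

[6] Y.-H. Yan, P. Zhao, and Z.-H. Zhou, "Fast rates in time-varying strongly monotone games," in *International Conference on Machine Learning*, 2023.

[7] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific Journal of Mathematics*, vol. 6, no. 1, pp. 1–8, 1956.

[8] S. Mannor, J. N. Tsitsiklis, and J. Y. Yu, "Online learning with sample path constraints," *Journal of Machine Learning Research*, vol. 10, pp. 569–590, 2009.

[9] S. Mannor and V. Perchet, "Approachability, fast and slow," in *Conference on Learning Theory*, 2013.

[10] A. Rakhlin and K. Sridharan, "Online learning with predictable sequences," in *Conference on Learning Theory*, 2013.

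[11] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics*, vol. 8, no. 1, pp. 171–176, 1958.

[12] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[13] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Transactions on Information Theory*, vol. 48, no. 7, pp. 1959–1976, 2002.

[14] J. Abernethy, P. L. Bartlett, and E. Hazan, "Blackwell approachability and no-regret learning are equivalent," in *Conference on Learning Theory*, 2011.

[15] C.-Y. Wei and H. Luo, "More adaptive algorithms for adversarial bandits," in *Conference on Learning Theory*, 2018.

[16] S. Bubeck, Y. Li, H. Luo, and C.-Y. Wei, "Improved path-length regret bounds for bandits," in *Conference on Learning Theory*, 2019.

[17] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.
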